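\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\toP}{\stackrel{p}{\to}}

\begin{document}

\title[Strong representation along a growing sample]{Strong representation of weak convergence along a single growing sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Skorokhod's theorem, in its form for varying spaces, turns convergence in distribution of a statistic into almost sure convergence. It does so by discarding the relation between samples of different sizes. In this paper we study how much of that relation can be kept. We first give a necessary and sufficient condition for a strong representation to exist when consecutive terms must share prescribed information. We then consider permutation invariant statistics of an i.i.d.\ sample or array. We assume that they are asymptotically equicontinuous in the logarithm of the sample size, and that their joint limit laws on subsamples depend only on the normalized pairwise overlaps. We ask for one infinite array along which the statistic converges almost surely and whose $r_n\times r_n$ corner has, for every $n$, exactly the original law once the first $n$ indices are shuffled. For a nondegenerate limit, such an array exists if and only if $r_n/n\to1$. The case of a constant limit is also settled. Applications include the central limit theorem, Donsker's theorem, degenerate $U$-statistics, the spectral process of Wigner matrices with moments of all orders, and the Bai--Yin law under a weak fourth moment condition.
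\end{abstract}

\maketitle

\section{Introduction and main results}

Skorokhod \cite{Sko} proved that a weakly convergent sequence of laws on a Polish space is the sequence of marginals of an almost surely convergent process. Dudley \cite{Dud68} showed that separability suffices. In statistics and in random matrix theory the data live in a space that changes with $n$, and only a statistic of the data converges. A theorem suited to this situation was found by Bai, Liang and Vervaat \cite{BL,BLV} and published by Bai and Hu \cite{BH}; see also \cite{Dud85}. It says that if $\mu_n$ is a law on $S_n$, $\varphi_n:S_n\to S_0$, and $\mu_n\varphi_n^{-1}$ converges weakly, then there are $X_n\sim\mu_n$ for which $\varphi_n(X_n)$ converges almost surely.

In the applications, $X_n$ is usually the initial segment of one sample or the corner of one infinite matrix, and almost sure limit theorems concern this growing object. The representation keeps the law of each $X_n$ and says nothing about how $X_{n+1}$ is related to it. Some loss is unavoidable, because the normalized sums of an i.i.d.\ sequence do not converge even in probability. We ask how much of the joint law can be retained.

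The extensions of Skorokhod's theorem known to us, such as \cite{BD,Tho,BPS}, do not prescribe the joint law of different terms. Almost surely convergent growth procedures have been built for special models with an explicit recursive structure, for example the simple random walk \cite{Mar} and Haar unitary matrices \cite{BNN}. It is also known that sequences with limited independence can violate the classical limit theorems \cite{Jan,BKR}. Here the limit theorem is kept and made almost sure, and no explicit structure is needed.

In what follows $(S_0,\varrho)$ is a complete separable metric space, $[n]=\{1,\dots,n\}$, $\Sym(n)$ is the group of permutations of $[n]$, and $\toP$ is convergence in probability. For $n\ge1$ let $S_n,T_n$ be standard Borel spaces and $\mu_n$ a law on $S_n$. Let
\[
\varphi_n:S_n\to S_0,\qquad \alpha_n:S_n\to T_n,\qquad \beta_n:S_{n+1}\to T_n
\]
be Borel maps with $\mu_n\alpha_n^{-1}=\mu_{n+1}\beta_n^{-1}$. We call a sequence $(X_n)$ \emph{linked} if $\alpha_n(X_n)=\beta_n(X_{n+1})$ a.s.\ for every $n$. For instance, the $X_n$ may be overlapping stretches of a process, required to agree where they overlap.

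For $N\ge2$, an \emph{$N$-cut} is a sequence of Borel sets $D_n\subset T_n$ with $D_n=T_n$ for $n<N$ and $D_n=\emptyset$ for all large $n$. Its \emph{capacity} in an open set $G\subset S_0$ is
\[
\sum_{n\ge N}\mu_n\{x:\ \varphi_n(x)\in G,\ \beta_{n-1}(x)\in D_{n-1},\ \alpha_n(x)\notin D_n\}.
\]
Let $c_N(G)$ be the infimum of these capacities. It increases with $N$ to a limit $c(G)$.

\begin{theorem}\label{th1}
Let $\mu_0$ be a law on $S_0$. There exist a linked sequence $X_n\sim\mu_n$, $n\geq1$, and $X_0\sim\mu_0$ with $\varphi_n(X_n)\to X_0$ a.s.\ if and only if $c(G)\ge\mu_0(G)$ for every open $G\subset S_0$.
\end{theorem}

\begin{remark}
If every $T_n$ is a point, then $c(G)=\liminf\mu_n\varphi_n^{-1}(G)$. The condition is then weak convergence, and we recover the theorem of \cite{BH} for Polish spaces.
\end{remark}

Our main result decides this condition for growing samples and matrices. An \emph{i.i.d.\ array} is a family $\xi=(\xi_{ij})_{i,j\ge1}$, with values in a Polish space $\mathbb X$, that has the following properties. The entries $\xi_{ii}$ and the pairs $(\xi_{ij},\xi_{ji})$, $i<j$, are all independent. The $\xi_{ii}$ have a common law, and the pairs $(\xi_{ij},\xi_{ji})$, $i\ne j$, have a common law. An i.i.d.\ sequence is an array with constant off-diagonal entries. We write $\xi_A$ for the subarray with both indices in $A$.

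A \emph{statistic} $Y$ is given by Borel maps $\varphi_n:\mathbb X^{n\times n}\to S_0$ that are invariant under simultaneous permutations of rows and columns. We put $Y(A)=\varphi_{|A|}(\xi_A)$ and $Y_n=Y([n])$.

\begin{definition}
Let $r=(r_n)$ be a nondecreasing sequence of integers with $r_n>n$. A random infinite array $\xi'$ is an \emph{$r$-copy} of $\xi$ if, for every $n$, the corner $\xi'_{[r_n]}$ has the law of $\xi_{[r_n]}$ after the indices $1,\dots,n$ are relabeled by an independent uniform permutation.
\end{definition}

For a sequence, this says that the first $n$ terms form an i.i.d.\ sample when their order is ignored, and that the next $r_n-n$ terms are i.i.d.\ and independent of that unordered sample. In an $r$-copy, $(Y_n,\dots,Y_{r_n})$ has its original joint law for every $n$ and every statistic $Y$.

\begin{definition}
The \emph{overlap} of two finite sets is $q(A,B)=|A\cap B|/\sqrt{|A||B|}$. A statistic $Y$ is \emph{regular} if it satisfies the following two conditions.
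\begin{itemize}
\item[(R1)] The vector $(Y(A_1^n),\dots,Y(A_k^n))$ converges in distribution whenever the sizes $|A_i^n|$ tend to infinity with bounded ratios and all the overlaps $q(A_i^n,A_j^n)$ converge.
\item[(R2)] For every $\ep>0$,
\[
\lim_{\delta\to0}\limsup_{n\to\infty}P\Big(\max_{n\le a\le b\le 2n,\ b-a\le\delta n}\varrho(Y_a,Y_b)>\ep\Big)=0.
\]
\end{itemize}
\end{definition}

Condition (R2) is the usual tightness condition of a functional limit theorem with continuous paths. The limit in (R1) need not be Gaussian, and $S_0$ need not be a linear space.

\begin{theorem}\label{th2}
Let $Y$ be a regular statistic of an i.i.d.\ array $\xi$, and let $\mu_0$ be the limit law of $Y_n$. There is an $r$-copy $\xi'$ of $\xi$ for which $\varphi_n(\xi'_{[n]})$ converges almost surely if and only if
\begin{equation}\label{window}
\max_{n\le m\le r_n}\varrho(Y_m,Y_n)\toP0 .
\end{equation}
If $\mu_0$ is not a point mass, then \eqref{window} holds if and only if $r_n/n\to1$.
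\end{theorem}

\begin{remark}
As an illustration, take any law on $\mathbb R$ with mean $0$ and variance $1$. There is a single sequence $\xi_1',\xi_2',\dots$ with three properties. Its first $n$ terms are always an exact unordered i.i.d.\ sample from this law. The next $\lceil n/\log(n+1)\rceil$ terms are i.i.d.\ and independent of that sample. Finally, $n^{-1/2}\sum_{i\le n}\xi'_i$ converges almost surely to a normal variable. This is possible because new terms may depend on the order of the old ones.
\end{remark}

Section 2 contains the proofs of both theorems, and Section 3 the lemmas on which they rest. Section 4 gives applications to samples and random matrices, and shows that (R2) cannot be omitted.

\section{Proofs of Theorems \ref{th1} and \ref{th2}}

\subsection*{Proof of Theorem \ref{th1}}
Suppose that the representation exists, and take an $N$-cut. There is a first $n$ with $\alpha_n(X_n)\notin D_n$. It satisfies $n\ge N$ and $\beta_{n-1}(X_n)\in D_{n-1}$. Hence
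\[
c_N(G)\ge P(\varphi_n(X_n)\in G\text{ for all }n\ge N).
\]
As $N\to\infty$, the right side has limit at least $P(X_0\in G)$.

Conversely, assume the condition. The cut that passes from the whole space to the empty set at step $n$ shows that $\mu_n\varphi_n^{-1}(G)\ge c_n(G)$. Thus $\mu_n\varphi_n^{-1}$ converges weakly to $\mu_0$. For each $j$ choose finitely many disjoint open sets $G_{j,i}$, $i\ge1$, of diameter at most $2^{-j}$ and of total $\mu_0$-measure greater than $1-2^{-j}$. Then choose $2\le N_1<N_2<\cdots$ with $\sum_ic_{N_j}(G_{j,i})>1-2^{-j}$.

Fix $j$. For each $i$, Lemma \ref{flow} gives measures $\nu_n^i\le\mu_n$, $N_j\le n\le N_{j+1}$, carried by $\varphi_n^{-1}G_{j,i}$. They have a common mass $m_i\ge c_{N_j}(G_{j,i})$ and satisfy $\nu_n^i\alpha_n^{-1}=\nu^i_{n+1}\beta_n^{-1}$. The remainders $\nu_n^0=\mu_n-\sum_{i\geq1}\nu_n^i$ are nonnegative, since the $G_{j,i}$ are disjoint. They satisfy the same identities; let $m_0$ be their mass.

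Two laws on products of standard Borel spaces can be glued along a common marginal. So whenever $m_i>0$, the laws $\nu_n^i/m_i$ are the marginals of a linked sequence. Mix these sequences with weights $m_i$. We get a linked sequence $X_n\sim\mu_n$, $N_j\le n\le N_{j+1}$, such that with probability at least $1-2^{-j}$ all the $\varphi_n(X_n)$ lie in one and the same $G_{j,i}$.

Glue these pieces along the variables $X_{N_j}$, and put any linked sequence with marginals $\mu_1,\dots,\mu_{N_1}$ in front. By the Borel--Cantelli lemma, $\varphi_n(X_n)$ is a.s.\ a Cauchy sequence. Its limit has law $\mu_0$. \qed

\subsection*{Proof of Theorem \ref{th2}}
We shall show that the probability removed by a cut inside $G$ is paid for by its capacity. Over a range $[n,Cn]$ this holds up to an error $o(1)$, because adding and deleting random indices have asymptotically the same effect on $Y$. These errors need not be summable. To prevent them from accumulating, we construct a weight for which the remaining probability returns regularly to a small neighborhood of a fixed finite set.

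\emph{Step 1: the condition \eqref{window}.} It is necessary, since an $r$-copy preserves the law of its left side. By (R2), it holds when $r_n/n\to1$.

Suppose that it holds and that $r_n\ge\lambda n$ infinitely often for some $\lambda>1$. Then $\varrho(Y_n,Y_{\lfloor\lambda n\rfloor})\toP0$ along a subsequence, and by (R1) along the whole sequence. Iterating a fixed number of times, we find $n'\ge2n$ with $\varrho(Y_n,Y_{n'})\toP0$. By symmetry, the same holds with $Y([2n]\setminus[n])$ in place of $Y_n$. These two variables are independent, and their distance tends to zero in probability. Hence $\mu_0$ is a point mass.

It remains to construct the copy when $r_n/n\to1$, and when $\mu_0$ is a point mass and \eqref{window} holds.

\emph{Step 2: reduction to cuts.} Let $S_n$ and $T_n$ be the quotients of $\mathbb X^{r_n\times r_n}$ by $\Sym(n)$ and $\Sym(n+1)$, respectively. Let $\mu_n$ be the law of the class of $\xi_{[r_n]}$. Let $\alpha_n$ be the quotient map and $\beta_n$ the restriction to $[r_n]$.

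A linked sequence $X_n\sim\mu_n$ gives an $r$-copy. Indeed, any representative of $X_n$ extends to a representative of $X_{n+1}$. The extension can be chosen measurably, since the classes are finite. The union of the successive representatives is $\xi'$.

By Theorem \ref{th1}, it suffices to fix an open set $G$ and prove $c(G)\ge\mu_0(G)$. We regard each member $D_n$ of an $N$-cut as an event that is determined by $\xi_{[r_n]}$ and invariant under $\Sym(n)$. Put
\[
\kappa(a,b)=\sum_{a<m\le b}P\big((D_{m-1}\setminus D_m)\cap\{Y_m\in G\}\big),
\]
and let $\kappa$ be the total capacity. We may assume $\kappa\le1$. If $0\le V\le1$ and $V$ vanishes unless $Y_a,\dots,Y_b\in G$, then
\begin{equation}\label{basic}
\E[V(\one_{D_a}-\one_{D_b})]\le\E[V\one_{D_a\setminus D_b}]\le\kappa(a,b).
\end{equation}

\emph{Step 3: the weight.} Assume $r_n/n\to1$, and fix $\ep\in(0,1)$. Choose $\delta>0$ such that the open set $G'=\{y:\varrho(y,G^c)>2\delta\}$ has $\mu_0(G')\ge\mu_0(G)-\ep$. Put $\psi(y)=\min(1,\varrho(y,G^c)/\delta)$.

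A \emph{list} $z$ is a finite sequence of distinct indices, and $z[m]$ is the set of its first $m$ terms. For an integer $L\ge4$ put
\[
n^-=\lfloor(1-2/L)n\rfloor,\qquad I_j=\{i:(j-1)n/L<i\le jn/L\},\quad 1\le j\le L.
\]
If $z$ has length $n$, let $z^{(j)}$ be obtained by moving the terms in positions $I_j$ to the end. Define
\[
\Psi(z)=\min_{n^-\le m\le n}\psi(Y(z[m])),\qquad g(z)=\prod_{j=1}^L\Psi(z^{(j)}).
\]
We write $\Psi_n$ and $g_n$ when $z=(1,\dots,n)$. Since $\liminf P(Y_n\in G')\geq\mu_0(G')$, Lemma \ref{blocks} allows us to fix $L$ so that
\begin{equation}\label{gone}
\liminf_nP(g_n=1)\ge\mu_0(G)-2\ep .
\end{equation}

Let $z,z'$ be disjoint lists of length $n$. Let $z_j$ agree with $z'$ in positions $I_1\cup\dots\cup I_j$ and with $z$ elsewhere, so that $z_0=z$ and $z_L=z'$. Put
\[
\Theta(z,z')=\prod_{j=0}^Lg(z_j),\qquad d(A)=\E[\Theta(z,z')\mid\xi_A].
\]
In the second formula $z$ is an independent uniform ordering of $A$, and $z'$ is any list of length $|A|$ disjoint from $A$. Then $d$ is a statistic with values in $[0,1]$; we set it equal to $0$ for $|A|<L$. When $\Theta(z,z')>0$, one can pass from $z$ to $z'$ by deleting and adding single indices while $Y$ stays in $G$.

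Let $2\tau=\ep^{2^L}$. Let $\chi:[0,1]\to[0,1]$ be continuous, equal to $0$ on $[0,\tau]$ and to $1$ on $[2\tau,1]$. Our weight is the statistic $w=\chi(d)\psi(Y)$. By \eqref{gone} and Lemma \ref{weight},
\begin{equation}\label{mass}
\liminf_n\E w_n\ge\mu_0(G)-3\ep .
\end{equation}
For a given cut, put
\[
M(n)=\E[w_n\one_{D_n}],\qquad v(n)=\E\big[\Psi_n|\one_{D_n}-\one_{D_{n^-}}|\big].
\]

\emph{Step 4: the lower bound on the capacity.} Let $\Sigma$ be the finite set of Lemma \ref{finite}. Let $\gamma\in(0,1]$ be a lower bound for the distances between its points, and put $\theta=\ep\gamma/3$. That lemma gives $\eta>0$ such that, for all large $n$ and every cut, $v(n)\le\eta$ implies that $M(n)$ is within $\theta$ of $\Sigma$. Fix an integer $J>4/\eta$.

Given an $N$-cut with $N$ large, choose $a_0<a_1<\dots<a_I$ such that
\[
a_{i-1}=a_i^-,\qquad a_1<N\le a_2,\qquad D_m=\emptyset\ \text{ for }m\ge a_{I-1}.
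\]
This is done by starting from a large $a_I$ and going down. Call $i\in[I]$ \emph{calm} if $v(a_i)\le\eta$. The indices $1$ and $I$ are calm, with $M(a_1)=\E w_{a_1}$ and $M(a_I)=0$.

The following holds for all large $N$, uniformly in the cut. By Lemma \ref{short}(ii), the sum of $v(a_i)$ over any $J$ consecutive indices is at most $4$. So consecutive calm indices $i<i'$ satisfy $i'-i\le J$. Lemma \ref{short}(i), used for the $J$ ratios $(1-2/L)^{-j}$, $j\le J$, then gives
\[
M(a_i)-M(a_{i'})\le\kappa(a_i,a_{i'})+\theta .
\]
Apply Lemma \ref{round} to the values of $M$ at the calm indices. With \eqref{mass} we obtain
\[
\kappa\ge(1-\ep)(\E w_{a_1}-2\theta)\ge(1-\ep)(\mu_0(G)-4\ep).
\]
Since $\ep$ is arbitrary, $c(G)\ge\mu_0(G)$.

\emph{Step 5: constant limits.} Let $\mu_0=\delta_y$, assume \eqref{window}, and let $y\in G$. Fix $\ep\in(0,1)$, put $\theta=\ep/3$, and choose an integer $t$ with $2^{1-t/2}\le\theta/2$. Let $b(n)$ be the $(t+1)$-fold iterate of $n\mapsto\max(r_n,2n)$, so that $b(n)\ge2^tr_n$. By (R2) and \eqref{window},
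\[
P(Y_m\in G\text{ for }n\le m\le b(n))\to1 .
\]
The set $[b(n)]$ contains $2^t$ disjoint sets of size $r_n$. They carry independent copies of $D_n$, all of which have the same covariance with $D_{b(n)}$. Averaging the copies gives $|\operatorname{Cov}(\one_{D_n},\one_{D_{b(n)}})|\le2^{-t/2}$.

Put $b_0=N-1$, $b_i=b(b_{i-1})$, $x_i=P(D_{b_i})$ and $v_i=P(D_{b_{i-1}}\triangle D_{b_i})$. The covariance bound gives
\[
v_i\ge x_{i-1}(1-x_i)+x_i(1-x_{i-1})-\theta/2\ge\min(x_i,1-x_i)-\theta/2 .
\]
On the other hand, \eqref{basic} gives, uniformly as $N\to\infty$,
\[
x_{i-1}-x_i\le\kappa(b_{i-1},b_i)+o(1),\qquad v_i\le2\kappa(b_{i-1},b_i)+x_i-x_{i-1}+o(1).
\]
Fix $J>8/\theta$. For large $N$, any $J$ consecutive $v_i$ have sum at most $4$, so one of the corresponding $x_i$ is within $\theta$ of $\{0,1\}$. Between two consecutive indices of this kind, $x_i$ falls by at most $\theta$ plus the capacity between them. Also $x_0=1$, and $x_i=0$ eventually. Lemma \ref{round} with $\Sigma=\{0,1\}$ yields $\kappa\ge(1-\ep)(1-2\theta)$. Hence $c(G)\geq1$, which completes the proof. \qed

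\section{Some lemmas}

The first lemma is a form of the max-flow min-cut theorem of Ford and Fulkerson \cite{FF}. Lov\'asz \cite{Lov} develops such results on general measurable spaces. We include a proof of the case that we use.

\begin{lemma}\label{flow}
Let $2\le N<N'$. There are measures $\nu_n\le\mu_n$, $N\le n\le N'$, carried by $\varphi_n^{-1}G$, that satisfy $\nu_n\alpha_n^{-1}=\nu_{n+1}\beta_n^{-1}$ for $N\le n<N'$ and have common mass at least $c_N(G)$.
\end{lemma}

\begin{proof}
The families $h=(h_n)$ with $0\le h_n\le\one_G\circ\varphi_n$ form a convex weakly compact subset of $\prod_{n=N}^{N'} L^2(\mu_n)$. For bounded Borel functions $u_n$ on $T_n$, with $u_{N-1}=1$ and $u_{N'}=0$, put
\[
\Lambda(h,u)=\sum_{n=N}^{N'}\int h_n\,(u_{n-1}\circ\beta_{n-1}-u_n\circ\alpha_n)\,d\mu_n .
\]
If the measures $\nu_n=h_n\mu_n$ satisfy the required identities, then $\inf_u\Lambda(h,u)$ is their mass. Otherwise it is $-\infty$. On the other hand,
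\[
\max_h\Lambda(h,u)=\sum_n\int_{\varphi_n^{-1}G}(u_{n-1}\circ\beta_{n-1}-u_n\circ\alpha_n)^+d\mu_n\ge c_N(G).
\]
Indeed, $(x-y)^+\ge\int_0^1\one\{x>t\ge y\}\,dt$, and the sets $\{u_n>t\}$ define an $N$-cut for each $t\in(0,1)$. The function $\Lambda$ is affine in each variable and weakly continuous in $h$. So $\max_h\inf_u\Lambda=\inf_u\max_h\Lambda$ by the minimax theorem \cite{Fan}.
\end{proof}

\begin{lemma}\label{round}
Let $\Sigma\subset\mathbb R$ be a finite set whose points are at least $\gamma$ apart. Let $0<\ep<1$ and $0<3\theta\le\ep\gamma$. Suppose that $x_0,\dots,x_k$ are each within $\theta$ of $\Sigma$, and that $x_{i-1}-x_i\le\kappa_i+\theta$ with $\kappa_i\ge0$. Then $\sum_i\kappa_i\ge(1-\ep)(x_0-x_k-2\theta)$.
\end{lemma}

\begin{proof}
Choose $s_i\in\Sigma$ within $\theta$ of $x_i$. Then $s_{i-1}-s_i\le\kappa_i+\ep\gamma$, and the left side is either nonpositive or at least $\gamma$. In both cases $\kappa_i\ge(1-\ep)(s_{i-1}-s_i)$. Now sum over $i$.
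\end{proof}

From here on $Y$ is regular, and the notation is that of Steps 2 and 3. We shall repeatedly use three observations.

\begin{itemize}
\item[(P1)] The limit law in (R1) depends only on the limiting overlaps, as one sees by interlacing two sequences. The same limit is obtained for random sets of deterministic sizes, independent of $\xi$, whose overlaps converge in probability to the same numbers. For this, condition on the sets and pass to subsequences.
\item[(P2)] Along a list $z$ independent of $\xi$, the process $Y(z[m])$ has the law of $Y_m$. Consider the minimum or maximum of a Lipschitz function of it over $a\le m\le b$, with $b/a$ bounded. By (R2), we may restrict $m$ to $K+1$ geometrically spaced values. The error tends to $0$ in probability as $a\to\infty$ and then $K\to\infty$. So (P1) also applies to joint laws involving finitely many such extrema.
\item[(P3)] Suppose that $B$ occupies prescribed positions in a uniform ordering of $A$, and that $B'$ is independent of this ordering. By the hypergeometric variance formula, $|B\cap B'|=|B|\,|A\cap B'|/|A|+O_P(|A|^{1/2})$.
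\end{itemize}

\begin{lemma}\label{blocks}
Let $z=(1,\dots,n)$ and
\[
R_n=\max_{j\le L}\ \max_{n^-\le m\le n}\varrho\big(Y(z^{(j)}[m]),Y_n\big).
\]
For every $\delta>0$, $\lim_{L\to\infty}\limsup_nP(R_n\ge\delta)=0$.
\end{lemma}

\begin{proof}
Let $\mathcal E_n$ be the $\sigma$-field of events invariant under $\Sym(n)$. Put
\[
F_n=\Big\{\max_{n^-\le m\le n}\varrho(Y_m,Y_n)>\delta/2\Big\},\qquad p_n=P(F_n\mid\mathcal E_n).
\]
Reordering $[n]$ does not change a conditional probability given $\mathcal E_n$. Hence $P(R_n>\delta/2)\le\E\min(1,Lp_n)$.

Put $n_0=n$ and $n_{i+1}=n_i^-$. The fields $\mathcal E_{n_i}$ increase with $i$, and $F_{n_i}\in\mathcal E_{n_{i+1}}$. Let $\sigma$ be the first $i<L$ for which $F_{n_i}$ occurs, with $\sigma=\infty$ if there is none. Then $\E\sum_{i<L}p_{n_i}\one\{\sigma\ge i\}=P(\sigma<\infty)$. By concavity,
\[
\frac1L\sum_{i<L}P(R_{n_i}>\delta/2)\le\E\min\Big(1,\sum_{i<L}p_{n_i}\Big)\le2P(\sigma<\infty).
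\]
For large $n$ we have $n_L\ge n/17$ and $n_i-n_{i+1}\le2n/L+1$. So (R2) gives $\lim_L\limsup_nP(\sigma<\infty)=0$. For fixed $L$, (P1) and (P2) show that $R_n$ converges in law to some $R$. Therefore
\[
\limsup_nP(R_n\ge\delta)\le P(R>\delta/2)\le2\limsup_nP(\sigma<\infty).\qedhere
\]
\end{proof}

\begin{lemma}\label{weight}
The pair $(Y,d)$ satisfies {\rm(R1)}, and $P(g_n=1,\ d_n\le2\tau)\le\ep$ for $n\geq L$.
\end{lemma}

\begin{proof}
Take sets $A_1,\dots,A_k$ as in (R1). Since $d$ is bounded, it suffices to prove convergence of
\[
\E\Big[F(Y(A_1),\dots,Y(A_k))\prod_id(A_i)^{m_i}\Big]
\]
for bounded continuous $F$ and integers $m_i\ge0$. Replace each factor $d(A_i)$ by a variable $\Theta(z,z')$ with its own independent ordering $z$ of $A_i$ and its own list $z'$ of new indices. These variables are conditionally independent given $\xi_{A_1\cup\dots\cup A_k}$, so the expectation is unchanged.

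By (P2), only finitely many sets need to be considered. The overlaps within one factor converge to fixed constants. Let $B$ and $B'$ come from different factors, attached to $A_i$ and $A_j$; we also allow $B=A_i$ or $B'=A_j$. Suppose that $|B\cap A_i|/|A_i|\to s$ and $|B|/|A_i|\to t$, and define $s',t'$ likewise. By (P3),
\[
q(B,B')\toP\frac{ss'}{\sqrt{tt'}}\lim q(A_i,A_j).
\]
The first assertion now follows from (P1).

For the second, take $z=(1,\dots,n)$. The ordered subarrays $\xi_{z_0},\dots,\xi_{z_L}$ form a Markov chain. Its $j$-th step resamples the entries that have a row or column position in $I_j$. The transition operator $Q_j$ of this step is a conditional expectation, hence an orthogonal projection. Let $\Gamma=\{g_n=1\}$ and $F=\{d_n\le2\tau\}$, regarded as sets of $n\times n$ arrays. Put $h_0=\one_{\Gamma\cap F}$ and $h_j=\one_\Gamma Q_jh_{j-1}$. Since $0\le h_{j-1}\le\one_\Gamma$,
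\[
\E h_j\ge\E[h_{j-1}Q_jh_{j-1}]=\E(Q_jh_{j-1})^2\ge(\E h_{j-1})^2 .
\]
Moreover, $\E h_L$ is the probability that the chain starts in $F$ and stays in $\Gamma$. As $F$ is permutation invariant,
\[
P(\Gamma\cap F)^{2^L}\le\E h_L\le\E[\one_F\Theta(z,z')]=\E[\one_Fd_n]\le2\tau=\ep^{2^L}.\qedhere
\]
\end{proof}

In the next two lemmas $\omega$ is either $\chi(d)$ or the constant $1$, and
\[
V(a,b)=\tfrac12(\omega_a+\omega_b)\min_{a\le m\le b}\psi(Y_m).
\]
We compare conditional expectations by means of two conditionally independent copies, a device that goes back to Hoeffding \cite{Hoe}.

\begin{lemma}\label{reverse}
Assume $r_n/n\to1$. Let $n\to\infty$, $b/n\to\lambda$ and $n/a\to\lambda$, where $\lambda>1$. Then
\[
\E\big[\one_D(V(n,b)-V(a,n))\big]\to0,
\]
uniformly over events $D$ that are determined by $\xi_{[r_n]}$ and invariant under $\Sym(n)$.
\end{lemma}

\begin{proof}
For $k=1,2$, let $V_k^-$ be $V(a,n)$ computed along an independent uniform ordering of $[n]$. Let $V_k^+$ be $V(n,b)$ computed along the list $1,\dots,r_n$ continued by new indices. The two continuations are taken disjoint. Given $\xi_{[r_n]}$, the variables $\Delta_k=V_k^+-V_k^-$ are independent and identically distributed. The expectation in the lemma equals $\E[\one_D\Delta_1]$, so its square is at most
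\[
\E\big(\E[\Delta_1\mid\xi_{[r_n]}]\big)^2=\E[V_1^+V_2^+]-2\E[V_1^+V_2^-]+\E[V_1^-V_2^-].
\]

For $0\le t\le\log\lambda$, consider the initial set of size about $ne^t$ in a continued list, and that of size about $ne^{-t}$ in a reordered list. Within one list, the sets with parameters $s$ and $t$ have limiting overlap $e^{-|s-t|/2}$. For two different lists, the size of the intersection divided by $n$ tends in probability to $1$, $e^{-t}$ or $e^{-s-t}$, in the cases $(+,+)$, $(+,-)$ and $(-,-)$. Here we used $r_n/n\to1$ and (P3). In all three cases the overlap tends to $e^{-(s+t)/2}$.

Each $V_k^\pm$ is the same functional of the corresponding path in $t$. By Lemma \ref{weight}, (P1) and (P2), the three expectations therefore have the same limit.
\end{proof}

\begin{lemma}\label{short}
Assume $r_n/n\to1$. The following hold uniformly over all cuts.
\begin{itemize}
\item[(i)] If $a\to\infty$ and $b/a\to\lambda>1$, then $M(a)-M(b)\le\kappa(a,b)+o(1)$.
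\item[(ii)] If $J$ is fixed, $a_{i-1}=a_i^-$ for $1\le i\le J$, and $a_0\to\infty$, then
\[
\sum_{i=1}^Jv(a_i)\le2\kappa(a_0,a_J)+1+o(1).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $K$ be fixed, and let $n_0<\dots<n_K$ tend to infinity, with all ratios $n_i/n_{i-1}$ converging to the same number greater than $1$. Put $V_i=V(n_{i-1},n_i)$. Summation by parts and Lemma \ref{reverse} give
\begin{equation}\label{parts}
\sum_{i=1}^K\E\big[V_i(\one_{D_{n_{i-1}}}-\one_{D_{n_i}})\big]=\E[V_1\one_{D_{n_0}}]-\E[V_K\one_{D_{n_K}}]+o(1).
\end{equation}

For (i), take $\omega=\chi(d)$ and $n_i=\lfloor a(b/a)^{i/K}\rfloor$. By \eqref{basic} and \eqref{parts},
\[
M(a)-M(b)\le\kappa(a,b)+\E|V_1-w_a|+\E|V_K-w_b|+o(1).
\]
By (P1) for overlap $1$, $\E|\omega_m-\omega_{m'}|\to0$ whenever $m\to\infty$ and $m'/m\to1$. Together with (R2), this shows that the upper limits of the two expectations on the right tend to $0$ as $K\to\infty$.

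For (ii), take $\omega=1$ and $n_i=a_i$, so that $V_i=\Psi_{a_i}$. Then
\[
v(a_i)=2\E[V_i\one_{D_{a_{i-1}}\setminus D_{a_i}}]-\E[V_i(\one_{D_{a_{i-1}}}-\one_{D_{a_i}})].
\]
Sum over $i$ and use \eqref{basic} and \eqref{parts}.
\end{proof}

\begin{lemma}\label{finite}
Assume $r_n/n\to1$. There is a finite set $\Sigma\subset[0,1]$ with the following property. For every $\theta>0$ there are $\eta>0$ and $n_0$ such that, for every cut and every $n\ge n_0$,
\[
v(n)\le\eta\quad\Longrightarrow\quad\operatorname{dist}(M(n),\Sigma)\le\theta .
\]
\end{lemma}

\begin{proof}
We first define $\Sigma$, without reference to a cut. Let $A_i=[in]\setminus[(i-1)n]$. For $i\ne j$ let $\Theta_{ij}=\Theta(z,z')$, where $z,z'$ are uniform orderings of $A_i,A_j$, chosen independently for each ordered pair. By (P1)--(P3), the family $(\Theta_{ij},Y(A_i))_{i\neq j}$ converges in law as $n\to\infty$. Given $\xi_{A_i}$, the variables $\Theta_{ij}$, $j\ne i$, are i.i.d.\ with mean $d(A_i)$. So their averages approximate $d(A_i)$ in $L^2$, uniformly in $n$. It follows that $(\Theta_{ij},w(A_i))_{i\neq j}$ converges in law to a jointly exchangeable family $(\vartheta_{ij},\bar w_i)$, and that a.s.
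\[
\bar w_i>0\quad\Longrightarrow\quad\lim_{k\to\infty}\frac1k\sum_{j\le k,\,j\ne i}\vartheta_{ij}>\tau .
\]

Join $i$ and $j$ if $\vartheta_{ij}+\vartheta_{ji}>0$, and let $C_i$ be the component of $i$ in this graph. The sequence $(\one\{j\in C_i\},\bar w_j)_{j\ne i}$ is exchangeable. By the law of large numbers for such sequences \cite{Ald}, every component $C$ has a density and a weight $\lim k^{-1}\sum_{j\le k,\,j\in C}\bar w_j$. If $\bar w_i>0$, then $C_i$ has density greater than $\tau$. So at most $1/\tau$ components meet $\{i:\bar w_i>0\}$.

Let $\Sigma^*$ be the random set of subset sums of their weights, and put
\[
\Sigma=\{s:P(s\in\Sigma^*)=1\}.
\]
Since $|\Sigma^*|\le2^{1/\tau}$ a.s., we also have $|\Sigma|\le2^{1/\tau}$.

Suppose that the assertion fails. Then there are cuts and a subsequence of integers $n$ along which $v(n)\to0$ and $M(n)\to s\notin\Sigma$. Let $f=P(D_n\mid\xi_{[n]})$. This is a permutation invariant function of an $n\times n$ array, and $M(n)=\E[fw_n]$.

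For large $n$ we have $r_{n^-}\le n-\max_j|I_j|$. In particular $D_{n^-}$ is determined by $\xi_{[n]}$, and so
\[
\E\big[\Psi_n|f-\one_{D_{n^-}}|\big]=v(n).
\]
The lists $(z_{j-1})^{(j)}$ and $(z_j)^{(j)}$ share their first $r_{n^-}$ terms, so $\one_{D_{n^-}}$ takes the same value on both. Moreover $\Theta(z,z')$ is at most the value of $\Psi$ on each of them. Hence $\E[\Theta(z,z')|f(z_{j-1})-f(z_j)|]\le2v(n)$. Sum over $j$, and use also $f(1-f)\le|f-\one_{D_{n^-}}|$. With $f_i=f(A_i)$ we get, for $i\neq j$,
\[
\E\big[\Theta_{ij}\big(|f_i-f_j|+f_i(1-f_i)\big)\big]\le(2L+1)v(n)\to0 .
\]

Along a further subsequence, $(\Theta_{ij},w(A_i),f_i)$ converges in law to a family $(\vartheta_{ij},\bar w_i,\bar f_i)$. By the last display, $\bar f$ is identically $0$ or identically $1$ on each component with more than one element. The pairs $(\bar w_i,\bar f_i)$ are i.i.d., and $\E[\bar w_1\bar f_1]=s$. Therefore, almost surely,
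\[
s=\lim_{k\to\infty}\frac1k\sum_{j\le k}\bar w_j\bar f_j\in\Sigma^* .
\]
This means that $s\in\Sigma$, a contradiction.
\end{proof}

\section{Applications}

Regularity is preserved by continuous maps. A countable family of statistics is regular in the product space as soon as each finite subfamily is jointly regular, and then one $r$-copy serves all of them. Also, $Y$ is regular if for every $\ep>0$ there is a regular $Y^\ep$ with
\begin{equation}\label{approx}
\limsup_nP\Big(\max_{n\le m\le2n}\varrho(Y_m,Y_m^\ep)>\ep\Big)\le\ep .
\end{equation}
Indeed, (R2) is immediate, and the laws in (R1) form a Cauchy sequence in the Prokhorov metric.

We begin with i.i.d.\ sequences $(\xi_i)$.

\begin{example}\label{sums}
Each of the following statistics is regular. If its limit is nondegenerate, it therefore converges almost surely along some $r$-copy if and only if $r_n/n\to1$.
\begin{itemize}
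\item[(a)] The sum $n^{-1/2}\sum_{i\le n}h(\xi_i)$, where $h(\xi_1)$ is centered and satisfies the central limit theorem in a separable Banach space.
\item[(b)] The empirical process $n^{-1/2}\sum_{i\le n}(\one\{\xi_i\le t\}-t)$ of uniform variables, in $D[0,1]$. The limit is continuous, so the convergence is uniform in $t$.
\item[(c)] The $U$-statistic $n^{-1}\sum_{i\ne j\le n}h(\xi_i,\xi_j)$, where $h$ is real, symmetric and square integrable, and $\E[h(\xi_1,\xi_2)\mid\xi_1]=0$.
\end{itemize}
\end{example}

\begin{proof}
For (a) and (b), split $A_1\cup\dots\cup A_k$ into the atoms generated by these sets. Pass to a subsequence along which the relative sizes of the atoms converge. The sums over the atoms are independent. So the limit is jointly Gaussian, and its cross covariances are $\lim q(A_i,A_j)$ times the covariance of one summand. This limit does not depend on the subsequence, which proves (R1). Condition (R2) follows from the invariance principles of \cite{Kue} and \cite{BW}, respectively.

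In (c), suppose first that $h=\sum_{l\le k}\lambda_le_l\otimes e_l$ with orthonormal centered $e_l$. By the strong law, the statistic differs from
\[
\sum_{l\le k}\lambda_l\Big(\Big(n^{-1/2}\sum_{i\le n}e_l(\xi_i)\Big)^2-1\Big)
\]
by a term that tends to $0$ a.s. So it is regular. In general, truncate the spectral expansion of $h$, and let $h'$ be the remainder. Doob's inequality gives
\[
\E\max_{m\le2n}\Big|\sum_{i\ne j\le m}h'(\xi_i,\xi_j)\Big|^2\le32n^2\|h'\|_2^2,
\]
and \eqref{approx} applies.
\end{proof}

\begin{example}
Let $\mathbf S_n$ be the sample covariance matrix of i.i.d.\ vectors of fixed dimension with finite fourth moments and covariance $\boldsymbol\Sigma$. Let $r_n/n\to1$. Apply Example \ref{sums}(a) to the centered vectors and their centered products. We obtain an $r$-copy along which $\sqrt n(\mathbf S_n-\boldsymbol\Sigma)$ converges a.s.\ to a Gaussian matrix $\mathbf M$.

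Let $\lambda$ be an eigenvalue of $\boldsymbol\Sigma$, of any multiplicity, and let $l_t$ be the corresponding sample eigenvalues. By the perturbation argument in \cite[Section 4]{BH}, the numbers $\sqrt n(l_t-\lambda)$ converge a.s.\ to the eigenvalues of the compression of $\mathbf M$ to the eigenspace of $\lambda$. The convergence now takes place along one growing sample.
\end{example}

We turn to matrices whose dimension grows.

\begin{definition}[Block Wigner matrix]
Let $\xi$ be an i.i.d.\ array of centered complex $\ell\times\ell$ matrices with finite moments of all orders and with $\xi_{ji}=\xi_{ij}^*$. We call $\W_n=n^{-1/2}(\xi_{ij})_{i,j\le n}$ a block Wigner matrix. Its \emph{spectral process} is the signed measure $Y_n$ defined by $Y_n(f)=\tr f(\W_n)-\E\tr f(\W_n)$.
\end{definition}

For $\ell=1$ these are the real Wigner matrices with i.i.d.\ entries, and the complex ones whose entry law is invariant under conjugation. Sample covariance matrices with a fixed rational aspect ratio are also included. Indeed, let $\mathbf X_n$ have i.i.d.\ centered entries with all moments and consist of $n^2$ blocks $x_{ij}$ of a fixed rectangular shape. Take
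\[
\xi_{ij}=\begin{pmatrix}0&x_{ij}\\x_{ji}^*&0\end{pmatrix}.
\]
Then the nonzero eigenvalues of $\W_n$ are plus and minus the nonzero singular values of $n^{-1/2}\mathbf X_n$.

We write $H^\sigma$ for the Sobolev space on $\mathbb R$ with squared norm $\int|\hat f(s)|^2(1+s^2)^\sigma ds$.

\begin{example}
The spectral process of a block Wigner matrix is a regular statistic with values in $H^{-4}$. Hence, if $r_n/n\to1$, there is an $r$-copy of the infinite matrix along which it converges a.s.\ in $H^{-4}$. When the limit is nondegenerate, the condition on $r_n$ is also necessary.

In particular, on one event of probability one, the centered linear spectral statistics converge for all $f\in H^4$. Taking $f(x)=(x-z)^{-1}$, we see that the centered Stieltjes transform process and all its derivatives converge locally uniformly on $\mathbb C\setminus\mathbb R$. This is an almost sure counterpart of the limit theorems in \cite{BY} and in the last example of \cite{BH}.
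\end{example}

\begin{proof}
\emph{Polynomials.} For Wigner matrices with Gaussian fourth moment, (R1) for traces of powers is due to Borodin \cite{Bor}. The general case follows from the same moment method (see \cite[Section 2.1.7]{AGZ}), which we now carry out.

Expand a joint cumulant of $m\ge2$ traces of powers, on index sets of size comparable to $n$, as a sum over $m$ closed walks of total length $k$. A term vanishes unless every edge is used at least twice and the walks are connected through shared edges. Suppose that the union of the walks has $e$ edges and $\beta$ independent cycles, loops included. Put $x=k-2e\ge0$. The graph has $e+1-\beta$ vertices, so terms of this shape contribute $O(n^{1-\beta-x/2})$.

If $\beta=0$, each walk uses each of its edges an even number of times, and connectedness gives $x\ge2(m-1)$. If $\beta=1$ and $x=0$, each walk uses some edge exactly once and therefore runs through the whole cycle. This forces $m=2$. Thus variances are bounded, and cumulants of order at least three tend to zero.

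To identify the covariances, use the orthogonal Hoeffding decomposition over sets of indices:
\[
\tr\W_n^k-\E\tr\W_n^k=\sum_{p=1}^k\ \sum_{B\subset[n],\,|B|=p}h^{(k)}_{p,n}(\xi_B).
\]
Counting the walks by their number of vertices outside $B$ shows that $n^{k/2}h^{(k)}_{p,n}$ is a polynomial in $n$ with coefficients in $L^2$. The variance bound shows that $n^{p/2}h^{(k)}_{p,n}$ is bounded in $L^2$. Hence it converges to some $h^{(k)}_p$. So the covariance of the traces of powers $k$ and $k'$, on sets with limiting overlap $q$, tends to
\[
\sum_p\frac{q^p}{p!}\,\E\big[h_p^{(k)}h_p^{(k')}\big].
\]
This proves (R1) for any finite family of polynomials.

\emph{A moment inequality.} Let $F$ be a bounded smooth function of the independent blocks $\xi_e$, $e=\{i,j\}$. Suppose that its third derivatives within each block are bounded by $B_0$, and put $Z_e=|\nabla_eF|^2+|\nabla_e^2F|^2+B_0^2$. We claim that
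\begin{equation}\label{four}
\E|F-\E F|^4\le C\,\E\Big(\sum_eZ_e\Big)^2 .
\end{equation}
Let $\E_e$ denote integration in $\xi_e$ alone. Expand $F$ in $\xi_e$ around a point of a fixed ball of probability at least $1/2$, and then average over that point. This gives $(\E_e|F-\E_eF|^4)^{1/2}\le C\,\E_eZ_e$.

Now reveal the blocks one at a time. The martingale differences $\Delta_e$ of $F$ satisfy $\E[|\Delta_e|^2\mid\mathcal F_{e-1}]\le C\,\E[Z_e\mid\mathcal F_{e-1}]$ and $\E|\Delta_e|^4\le C\,\E Z_e^2$. So \eqref{four} follows from the following two inequalities of \cite{Bur}:
\begin{gather*}
\E\Big|\sum\Delta_e\Big|^4\le C\,\E\Big(\sum\E[|\Delta_e|^2\mid\mathcal F_{e-1}]\Big)^2+C\sum\E|\Delta_e|^4,\\
\E\Big(\sum\E[Z_e\mid\mathcal F_{e-1}]\Big)^2\le C\,\E\Big(\sum Z_e\Big)^2 .
\end{gather*}

\emph{Condition {\rm(R2)}.} Let $n\le a<b\le2n$ and $F=\tr e^{\mathrm is\W_b}-\tr e^{\mathrm is\W_a}$. Put $U_t=e^{\mathrm its\W_b}$. By Duhamel's formula, the derivatives of $\tr U_1$ in the block $\{i,j\}$ have the following form.
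\begin{itemize}
\item A first derivative is $sb^{-1/2}$ times a fixed combination of entries of $U_1$ in the blocks $(i,j)$ and $(j,i)$.
\item A second derivative is $s^2b^{-1}$ times the integral over $t\in[0,1]$ of a fixed combination of products of an entry of $U_t$ and an entry of $U_{1-t}$. All block indices lie in $\{i,j\}$.
\item A third derivative is $O(|s|^3b^{-3/2})$.
\end{itemize}
The same holds for $\W_a$.

Let $\rho$ be the Hilbert--Schmidt norm of $\W_b-(\W_a\oplus0)$. The corresponding unitary matrices differ by at most $|s|\rho$ in that norm. Consider first the blocks with $i,j\le a$. There the squared first derivatives of $F$ sum to at most $Cs^2n^{-1}(s^2\rho^2+(b-a)^2/n)$, and the squared second derivatives to at most $Cs^4n^{-2}(ns^2\rho^2+(b-a)^2)$. By unitarity, the other blocks contribute at most $C(s^2+s^4)(b-a)/n$. The terms $B_0^2$ contribute at most $Cs^6/n$. Thus
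\[
\sum_eZ_e\le C(1+|s|)^6\,\frac{\rho^2+b-a}n .
\]
Minkowski's inequality gives $\E\rho^4\le C(b-a)^2$. So by \eqref{four}, and by the same computation for a single trace,
\[
\|\hat Y_b(s)-\hat Y_a(s)\|_{L^4}^2\le C(1+|s|)^6\,\frac{b-a}n,\qquad\|\hat Y_n(s)\|_{L^4}^2\le C(1+|s|)^6 .
\]
Integrating in $s$, we obtain for every $\sigma>7/2$
\begin{equation}\label{sob}
\E\|Y_b-Y_a\|_{H^{-\sigma}}^4\le C_\sigma\Big(\frac{b-a}n\Big)^2,\qquad\E\|Y_n\|_{H^{-\sigma}}^4\le C_\sigma .
\end{equation}
The first bound gives (R2) by Kolmogorov's chaining argument.

\emph{Condition {\rm(R1)}.} There is a constant $K$ with $P(\|\W_n\|>K)=O(n^{-p})$ for every $p$. To see this standard bound, split the matrix into finitely many triangular matrices with independent entries and truncate the unnormalized entries at $n^{1/4}$. Then use the bound on the expected norm in \cite{Lat} and the concentration inequality for convex functions in \cite{Tal}.

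Let $\zeta\in C_c^\infty$ equal $1$ on $[-K,K]$. Then $(1-\zeta)Y_n$, multiplied by any polynomial, tends to $0$ in total variation in probability. By \eqref{sob} with $7/2<\sigma<4$ and Rellich's theorem, $\zeta Y_n$ is tight in $H^{-4}$, and hence so is $Y_n$. Finally, for $f\in C_c^\infty$ there are polynomials $f_1$ that make $\|\zeta(f-f_1)\|_{H^4}$ arbitrarily small. By \eqref{sob}, joint convergence therefore extends from polynomials to $C_c^\infty$. With tightness, this proves (R1).
\end{proof}

For a constant limit, Theorem \ref{th2} allows longer windows. It then turns weak laws into strong laws.

\begin{example}
Let $\xi$ be a real symmetric array whose entries on and above the diagonal are i.i.d., with mean $0$ and variance $1$. Assume that $t^4P(|\xi_{12}|>t)\to0$ but $\E\xi_{12}^4=\infty$. Let $Y_n$ be the largest eigenvalue of $n^{-1/2}\xi_{[n]}$. By the results of Bai and Yin \cite{BYin} (see also \cite[Chapter 5]{BS}), $Y_n$ tends to $2$ in probability but not almost surely.

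By interlacing, $\sqrt n\,Y_n$ is nondecreasing. Hence $\max_{n\le m\le Cn}|Y_m-2|\toP0$ for every $C$. So $Y$ is regular, and \eqref{window} holds whenever $r_n=O(n)$. For every such $r$ there is an $r$-copy along which the normalized largest eigenvalue tends to $2$ almost surely.
\end{example}

\begin{remark}
Condition (R2) cannot be omitted. Let the $\xi_i$ be uniform on $(0,1)$, and put
\[
m_n=\min_{i\le n}\xi_i,\qquad Y_n=\one\{1/(n+1)<m_n\le1/n\}.
\]
Then $Y_n\toP0$, so (R1) holds, and so does \eqref{window} for $r_n=n+1$.

Consider any $r$-copy, and let $b=\lceil(1+\delta)n\rceil$. The probability that $1/b<m_n\le1/n$ tends to $e^{-1/(1+\delta)}-e^{-1}$. On this event there is $k\in[n,b)$ for which either $Y_k=1$, or $1/b<m_k\le1/n$ and $\xi'_{k+1}<m_k$. The second alternative has total probability at most $(b-n)^2/n^2$, which tends to $\delta^2$. Taking $\delta$ small, we see that $Y_k=1$ infinitely often with positive probability.
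\end{remark}

\begin{remark}
Theorem \ref{th2} concerns statistics that vary on the scale of the sample size. Local eigenvalue statistics, such as the largest eigenvalue on the Tracy--Widom scale, vary faster and do not satisfy (R2). Theorem \ref{th1} still applies to them, but we have not evaluated its condition in that case.
\end{remark}

\end{document}
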